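# Principal Projections at and beyond the $\sqrt n$ Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Perturbation theory describes the $k$-th empirical eigenvector in the functional PCA of an $n$-sample only while $k$ is small compared with $\sqrt n$. We find its limit distribution at this threshold and beyond it, up to $k=n^{1-\varsigma}$ for any $\varsigma>0$. The eigenvalues are $c(j+\gamma)^{-a}$ with $a>1$. The scores are independent, have uniformly bounded moments of every order, and share a fourth moment larger than one. Let $\tau=k^2/(a^2n)$. When $\tau$ has a positive finite limit, the eigenvector converges in law to an eigenvector of an equally spaced diagonal matrix perturbed by a Gaussian matrix. When $\tau\to\infty$, it spreads over the population eigenvectors according to a Cauchy law of width $\pi\tau$. For $k\ge n^{1/2+\varsigma}$ it is asymptotically Gaussian, with an explicit covariance, in every direction whose variance is at least a negative power of $n$. As $k\to\infty$, the risk of the $k$-th eigenprojector is therefore given by a single function of $\tau$, which depends on the model only through the fourth moment. We also obtain the exact Hilbert–Schmidt risk of the cumulative projector for $k\ge n^{1/2+\varsigma}$.

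*Index Terms* — Functional principal component analysis, Covariance operator, Eigenprojector, Phase transition, Random matrices.

*AMS Classification*: primary 62H25, 62R10; secondary 60B20, 47A55.

## 1 Introduction

Most procedures for functional data begin by projecting the observations on empirical eigenvectors, whose number grows with the sample size. This paper describes what these vectors are when their index is large.

Let $X_1,\dots,X_n$ be independent copies of a centered random element $X$ of a real separable Hilbert space $\mathbf H$, and set
$$\Sigma=\mathbb E(X\otimes X),\qquad \Sigma_n=\frac1n\sum_{i=1}^nX_i\otimes X_i .$$
Their eigenelements, in decreasing order, are $(\lambda_j,\varphi_j)$ and $(\hat\lambda_j,\hat\varphi_j)$. We write $\pi_j=\varphi_j\otimes\varphi_j$ and $\mathbf P_k=\sum_{j\le k}\pi_j$, with hats for the empirical versions.

For fixed $k$, Dauxois, Pousse and Romain (1982) proved a central limit theorem for $\hat\varphi_k$. With independent scores, the coordinate along $\varphi_j$, $j\ne k$, has approximate variance
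$$\frac1n\,\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2}.\tag{1}$$
Mas and Ruymgaart (2015) let $k$ grow. For $\lambda_j=cj^{-a}$ they showed that the risk of $\hat\pi_k$ is of order $k^2/n$ up to logarithms, whatever the value of $a$. Wahl (2019) and Jirak and Wahl (2023, 2024) turned their normalization of $\Sigma_n-\Sigma$ into sharp expansions and limit theorems. Stankewitz and Wahl (2026) carry such expansions over to kernel matrices.

Under polynomial decay, an expansion of $\hat\varphi_k$ around $\varphi_k$ needs $k=o(\sqrt n)$. Near rank $k$ the spacings are about $a\lambda_k/k$, while the entries of $\Sigma_n-\Sigma$ are about $\lambda_k/\sqrt n$. The squared ratio of noise to spacing is
$$\tau=\frac{k^2}{a^2n},$$
and the perturbation series is of no use once $\tau$ is of order one. To our knowledge no limit distribution was known from there on.

We give this distribution for all remaining indices up to $n^{1-\varsigma}$. For bounded $\tau$ the limit is an eigenvector of a random matrix which does not involve $a$ (Theorem 2). For polynomially large $\tau$, Gaussian fluctuations reappear (Theorem 3). The mean is now zero, and (1) is replaced by
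$$\sigma_{kj}^2=\frac1n\,\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2+\left(\dfrac{\pi k\lambda_k}{an}\right)^2},\tag{2}$$
for $j=k$ as well. The rate $k^2/n$ turns out to be the tangent at the origin of a complete risk curve (Theorem 6).

The closest results belong to random matrix theory. Cauchy profiles go back to Wigner (1955). Averaged overlaps were computed by Ledoit and Péché (2011) for sample covariance matrices and by Allez and Bouchaud (2014) for additive noise. Gaussian fluctuations of individual eigenvectors were proved by Bourgade and Yau (2017) for Wigner matrices, by Bloemendal, Knowles, Yau and Yin (2016) for spiked covariance matrices, and by Benigni (2020), with a Cauchy profile, for deformed Wigner matrices. These models do not include trace-class covariance operators.

We borrow from that theory the idea that a small Gaussian component is enough to mix neighbouring eigenvectors. Here the sample supplies the component. Slightly more than $(n/k)^2$ observations suffice to mix the eigenvectors near rank $k$. This number tends to infinity, so the ordinary central limit theorem applies to their contribution. A change of measure then proves the mixing. Neither a Green function comparison nor an eigenvector moment flow is needed.

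Section 2 collects notation and tools. Section 3 states the results and applies them to the risk of the projectors. The proofs are in Section 4.

## 2 Notations and probabilistic tools

The operator and Hilbert–Schmidt norms are $\|\cdot\|_\infty$ and $\|\cdot\|_2$, and $\iota^2=-1$. Recall that $\|\hat\pi_k-\pi_k\|_\infty^2=1-\langle\hat\varphi_k,\varphi_k\rangle^2$. Random eigenvectors are given independent uniform signs. The constants $c,C$ may change from line to line.

We write $Y\prec Z$, or $Y=O_\prec(Z)$, when $\mathbb P(|Y|>n^\varepsilon Z)=O(n^{-A})$ for all $\varepsilon,A>0$. This relation survives union bounds over polynomially many indices. We use four standard facts. In the first two, $\xi,\xi_1,\xi_2,\dots$ are i.i.d. vectors of $\mathbb R^p$, $p\le n^C$, with independent standardized coordinates whose moments of each order are uniformly bounded.

**Quadratic forms** (Bai and Silverstein (2010), Lemma B.26). For deterministic $B$ and $q\ge2$,
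$$\|\xi^TB\xi-\operatorname{tr}B\|_{L^q}\le C_q\|B\|_2.\tag{3}$$

**Matrix Bernstein inequality** (Tropp (2012), applied after truncating $\|F\xi_i\|$). For deterministic symmetric $F$ and $r\le n$,
$$\Big\|F\sum_{i\le r}(\xi_i\xi_i^T-I)F\Big\|_\infty\prec\sqrt r\,\|F\|_\infty\|F\|_2+\|F\|_2^2.\tag{4}$$

**Yurinskii's coupling** (Pollard (2002), Chapter 10). Let $t>0$. A sum of independent centered vectors $Y_i\in\mathbb R^d$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3t$ with probability at most $C\Delta(1+|\log\Delta|)$, where $\Delta=dt^{-3}\sum\mathbb E\|Y_i\|^3$.

**Minami's lemma** (Minami (1996)). Let $H$ be a random symmetric matrix. Suppose its diagonal entries are independent of each other and of the other entries, with densities bounded by $\varrho$. If $\operatorname{Im}z>0$, each $2\times2$ principal minor of $\operatorname{Im}(H-z)^{-1}$ has expectation at most $\pi^2\varrho^2$.

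## 3 Main results

**Assumptions on $X$.** Write $X=\sum_j\sqrt{\lambda_j}\,\eta_j\varphi_j$.

**[A1]** The $\eta_j$ are independent, centered, of unit variance, and $\sup_j\mathbb E|\eta_j|^q<\infty$ for every $q$.

**Assumptions on the spectrum of $\Sigma$.**

**[A2]** $\lambda_j=c(j+\gamma_j)^{-a}$ is positive and nonincreasing, with $a>1$ and $(\gamma_j)$ bounded.

Near the threshold, individual spacings and fourth moments enter the limit. There we also assume:

**[A3]** $\gamma_j=\gamma$ and $\operatorname{Var}(\eta_j^2)=\kappa>0$ for all $j$.

**Remark 1** *[A1] and [A2] are weaker than conditions (6) and (7) of Mas and Ruymgaart (2015). They allow discrete or skewed scores and multiple eigenvalues. Brownian motion and the Brownian bridge satisfy [A1–3] with $a=\kappa=2$.*

### 3.1 Eigenvectors

Let $W$ be a symmetric matrix indexed by $\{-M,\dots,M\}$, with independent centered Gaussian entries of variance $\kappa$ on the diagonal and $1$ above it. Let $\psi_{\tau,M}\in\ell^2(\mathbb Z)$ be the unit eigenvector for the middle eigenvalue of
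$$H_{\tau,M}=\operatorname{diag}(-\ell)_{|\ell|\le M}+\sqrt\tau\,W .$$

**Theorem 2** *Assume [A1–3]. For every $\tau>0$, $\psi_{\tau,M}$ converges in law in $\ell^2(\mathbb Z)$, as $M\to\infty$, to a unit vector $\psi_\tau$. There is $\delta>0$ with the following property. If*
$$n^{-\delta}\le\tau\le n^{\delta}\quad\text{and}\quad|k^2/(a^2n)-\tau|\le n^{-1/4},$$
*then the Prokhorov distance between the laws of $(\langle\hat\varphi_k,\varphi_{k+\ell}\rangle)_{\ell>-k}$, extended by zero, and of $\psi_\tau$ is at most $Cn^{-\delta}$.*

We now pass the threshold. With $\sigma_{kj}$ as in (2), let $g_b$, $b\in\mathbb Z$, be independent centered Gaussian elements of $\mathbf H$ with covariance $\sum_j\sigma_{kj}^2\pi_j$. Put $\sigma_k^2(u)=\sum_j\sigma_{kj}^2\langle u,\varphi_j\rangle^2$.

**Theorem 3** *Assume [A1–2], and fix $\varsigma,A>0$ and an integer $q$. Let $n^{1/2+\varsigma}\le k\le n^{1-\varsigma}$. For all integers $|b_1|,\dots,|b_q|\le A$ and all unit vectors $u_1,\dots,u_q$ with $\sigma_k(u_i)\ge n^{-A}$,*
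$$\left|\mathbb E\prod_{i=1}^q\frac{\langle\hat\varphi_{k+b_i},u_i\rangle}{\sigma_k(u_i)}-\mathbb E\prod_{i=1}^q\frac{\langle g_{b_i},u_i\rangle}{\sigma_k(u_i)}\right|\le Cn^{-c}.$$
*The constants do not depend on $k$, the $b_i$ or the $u_i$.*

**Remark 4** *Repetitions are allowed, so all joint moments converge. Neighbouring empirical eigenvectors thus behave like independent draws from one Gaussian law, which does not depend on the distribution of the scores. For suitable $A$, the condition on $u_i$ holds for any fixed direction outside $\ker\Sigma$ and for any direction in the span of the first $n^C$ eigenvectors.*

From now on $\tau=k^2/(a^2n)$ unless stated otherwise. For $\tau\to\infty$ and $\ell=o(k)$, formula (2) gives $\sigma^2_{k,k+\ell}\sim\tau/(\ell^2+\pi^2\tau^2)$. This profile is valid however slowly $\tau$ grows.

**Corollary 5** *Assume [A1–3], $k/\sqrt n\to\infty$ and $k\le n^{1-\varsigma}$. For every real $t$,*
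$$\sum_{j\le k+\pi\tau t}\langle\hat\varphi_k,\varphi_j\rangle^2\longrightarrow\frac12+\frac1\pi\arctan t\quad\text{in probability}.$$
*Moreover $\pi^2\tau\langle\hat\varphi_k,\varphi_k\rangle^2$ converges to $\chi_1^2$ in law and in all moments.*

### 3.2 Application to the risk of the projectors

Define $\rho(\tau)=1-\mathbb E\psi_\tau(0)^2$. This function depends on the model only through $\kappa$.

**Theorem 6** *Assume [A1–3], $k\to\infty$ and $k\le n^{1-\varsigma}$. Then*
$$\mathbb E\|\hat\pi_k-\pi_k\|_\infty^2=\rho(\tau)+o\big(\min(\tau,1/\tau)\big).$$
*The function $\rho$ is continuous, and*
$$\rho(\tau)\sim\frac{\pi^2\tau}3\quad(\tau\to0),\qquad1-\rho(\tau)\sim\frac1{\pi^2\tau}\quad(\tau\to\infty).$$

**Proposition 7** *Assume [A1–2] and $n^{1/2+\varsigma}\le k\le n^{1-\varsigma}$. Then*
$$\mathbb E\|\hat{\mathbf P}_k-\mathbf P_k\|_2^2\sim\frac{2k^2}{a^2n}\log\frac nk .$$

**Remark 8** *Beyond the threshold $\hat\varphi_k$ is almost orthogonal to $\varphi_k$, yet it lives on indices $j=k(1+O(k/n))$. This is why $\hat{\mathbf P}_k$ keeps a small relative error. We have no closed form for $\rho$, and we make no claim when $k$ is proportional to $n$ or the scores are dependent.*

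## 4 Mathematical derivations

Rescale so that $\lambda_k=1$. Put $\epsilon=k/n$ and $s=a/k$, so that $\tau=1/(ns^2)$ and $k\epsilon=a^2\tau$.

We keep only the first $p=n^{C}$ coordinates. This changes $\Sigma_n$ by $O_\prec(n^{-C'})$, with $C'$ as large as we wish. On the events used below the relevant eigenvalues are $n^{-2}$-isolated, so the effect on their eigenvectors is negligible. The one bound needed outside these events, Lemma 10(iv), is proved for the untruncated eigenvector.

Let $\xi_i\in\mathbb R^p$ be the vector of scores of $X_i$, and set
$$S_i=I+\frac1n\sum_{l\le i}(\xi_l\xi_l^T-I),\qquad\Sigma^{(i)}=\Sigma^{1/2}S_i\Sigma^{1/2},\qquad A_i(E)=S_i-E\Sigma^{-1}.$$
Thus $\Sigma^{(i)}$ is the conditional expectation of $\Sigma_n$ given $i$ observations. By Sylvester's law of inertia, $E$ is the $j$-th eigenvalue of $\Sigma^{(i)}$ exactly when the $j$-th eigenvalue of $A_i(E)$ is zero. A null vector $y$ gives the eigenvector $\Sigma^{-1/2}y$.

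Apply (4) with $F=(I+\Sigma^{-1})^{-1/2}$, for which $\|F\|_2^2\le Ck$. We get
$$\pm(S_i-I)\le O_\prec(\sqrt\epsilon)\,(I+\Sigma^{-1}).\tag{5}$$
Hence the $k$-th eigenvalue of $\Sigma^{(i)}$ is $1+O_\prec(\sqrt\epsilon)$. On the same event, for $1/2\le E\le2$,
$$\Sigma^{-1}\le C\,(I+|A_i(E)|).\tag{6}$$

Finally, $K=n^\delta$ and $M$ is an integer in $[K^{100},4K^{100}]$. We take $\delta=10^{-5}$ for Theorem 2 and $\delta=10^{-5}\varsigma$ for Theorem 3.

### 4.1 The spectrum near rank $k$

In this subsection [A1–2] hold and $n^{1/2+\varsigma}\le k\le n^{1-\varsigma}$. Put
$$\omega=n^{-\varsigma/4},\qquad m_*=\frac{\pi\epsilon}a\Big(\cot\frac\pi a+\iota\Big).$$
Then $\epsilon\le\omega^4$, $1/\tau\le C\omega^8$, $\omega\le CM^{-250}$ and $n\operatorname{Im}m_*=\pi/s$. Let $n(1-\omega)\le N\le n$.

The next proof is a version, one observation at a time, of the random characteristics of von Soosten and Warzel (2019).

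**Lemma 9** *Fix $\varepsilon>0$ and a deterministic $x\in\mathbb R^p$. Let $|E-1|\le\omega$, $|z|\le\omega$ and $h=\operatorname{Im}z\ge n^\varepsilon/k$. Put*
$$R=(A_N(E)-z)^{-1},\qquad\Phi=\operatorname{Im}x^T(A_0(E)-z-m_*)^{-1}x.$$
*Simultaneously in $E$ and $z$:*

*(a) $\operatorname{tr}R=nm_*+O_\prec(k\omega+1/h)$;*

*(b) $\operatorname{Im}x^TRx=\Phi\,\big(1+O_\prec(\omega+(kh)^{-1/2})\big)$;*

*(c) $\max_{i\le N}|\xi_i^TRx|^2\prec\Phi/h$;*

*(d) if $z=\iota h$ with $h\le\epsilon\omega$, the eigenvalues $\alpha_j$ of $A_N(E)$ satisfy*
$$\sum_j\arg(z-\alpha_j)=\pi k\big(E^{-1/a}-a^{-1}\operatorname{Re}m_*\big)+O_\prec(k\epsilon\omega).$$

**Proof.** Take $\|x\|=1$. Then $\Phi\ge n^{-C}$ and all the quantities are $n^C$-Lipschitz in $(E,z)$. By a net argument we may fix $E$ and $z$.

*The starting point.* Let $\alpha_j^0=1-E/\lambda_j$, $k'=k+\gamma_k$ and $m(\zeta)=n^{-1}\sum_j(\alpha_j^0-\zeta)^{-1}$. Compare sums with integrals, using $\int_0^\infty\log(1+vt^{-a})\,dt=\pi v^{1/a}/\sin(\pi/a)$ and its derivative in $v$. For $|\zeta|\le2\omega$ and $\operatorname{Im}\zeta>0$,
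$$\sum_j\arg(\zeta-\alpha_j^0)=\pi k'E^{-1/a}\operatorname{Im}\Big[\Big(\cot\frac\pi a+\iota\Big)(1-\zeta)^{1/a}\Big]+O(1),\tag{7}$$
$$nm(\zeta)=\frac{\pi k'}aE^{-1/a}\Big(\cot\frac\pi a+\iota\Big)(1-\zeta)^{1/a-1}+O(1/\operatorname{Im}\zeta).$$
So $m(\zeta)=m_*+O(\epsilon\omega)$ when $\operatorname{Im}\zeta\ge c\epsilon$. Let $f(m)=m/(1+m)$. Brouwer's theorem gives $\zeta_0=z+m_*+O(\epsilon\omega)$ with $\zeta_0=z+\frac Nnf(m(\zeta_0))$.

*The characteristic.* Define
$$R_i=(A_i(E)-\zeta_i)^{-1},\qquad m_i=\frac1n\operatorname{tr}R_i,\qquad\zeta_{i+1}=\zeta_i-\frac{f(m_i)}n,$$
and $h_i=h+\epsilon(N-i)/n$. We shall use
$$\sum_{l\le i}h_l^{-1}\le C\frac n\epsilon\log n,\qquad\sum_{l\le i}h_l^{-1-t}\le C_t\frac n\epsilon h_i^{-t}\quad(t>0).\tag{8}$$
Stop as soon as $|m_i-m_0|>n^{\varepsilon/2}/(nh_i)$ or $|x^T(R_i-R_0)x|>\Phi/2$. Before that time, (8) shows that $\zeta_i$ is within $o(h)$ of $z+\frac{N-i}nf(m_0)$. Hence $\operatorname{Im}\zeta_i\asymp h_i$. The identity $\operatorname{Im}R_i=\operatorname{Im}\zeta_i\,R_i^*R_i$ then gives
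$$\|R_i\|_2^2\le Ck/h_i,\qquad\|R_ix\|^2\le C\Phi/h_i .$$

Write $\xi=\xi_{i+1}$, $\beta=1/(1+m_i)$, $\tilde R=(A_i(E)-\zeta_i-\beta/n)^{-1}$ and $q=\xi^T\tilde R\xi/n$. Since $nh_i\to\infty$, $\tilde R$ obeys the same bounds as $R_i$. The Sherman–Morrison formula gives
$$R_{i+1}-R_i=-\frac\beta n\tilde R(\xi\xi^T-I)\tilde R-\frac{\beta^2}{n^2}R_i\tilde R^2+\frac1n\Big(\beta-\frac1{1+q}\Big)\tilde R\xi\xi^T\tilde R .\tag{9}$$
Let $\mathbb E_i$ be the conditional expectation given $\xi_1,\dots,\xi_i$, and $w_i=\epsilon(kh_i)^{-1/2}$. By (3), $q-\mathbb E_iq$ is $O(w_i)$ in every moment. Also $\mathbb E_iq-m_i=O(w_i^2)$. Therefore
$$\beta-\frac1{1+q}=\beta^2(q-\mathbb E_iq)+O_\prec(w_i^2).$$

We test (9) against two matrices $B$:

- $B=I$, with $\Phi_B=k$ and $\chi_i=(kh_i)^{-1/2}$;
- $B=xx^T$, with $\Phi_B=\Phi$ and $\chi_i=1$.

In both cases $\tilde RB\tilde R$ has trace norm $O(\Phi_B/h_i)$ and Hilbert–Schmidt norm $O(\chi_i\Phi_B/h_i)$. So $\operatorname{tr}B(R_{i+1}-R_i)$ equals
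$$-\frac\beta n\big(\xi^T\tilde RB\tilde R\xi-\operatorname{tr}\tilde RB\tilde R\big)+\frac{\beta^2}n(q-\mathbb E_iq)\operatorname{tr}\tilde RB\tilde R+O_\prec\Big(\frac{w_i\chi_i\Phi_B}{nh_i}\Big).$$
The first two terms are martingale differences, of size $O(\chi_i\Phi_B/(nh_i))$ in every moment. By Burkholder's inequality and (8),
$$|\operatorname{tr}B(R_i-R_0)|\prec\Phi_B\,\chi_i\,(kh_i)^{-1/2}$$
up to and including the stopping time. Stopping therefore has probability smaller than any power of $n$. It follows that $|m_i-m_0|\prec1/(nh_i)$ and $|\zeta_N-z|\prec1/k$. Moving $\zeta_N$ to $z$ costs $O_\prec(\Phi_B/(kh))$. This proves (a) and (b).

For (c), exchangeability lets us take $i=N$. With $R'=(A_{N-1}(E)-z-1/n)^{-1}$,
$$\xi_N^TRx=\frac{\xi_N^TR'x}{1+\xi_N^TR'\xi_N/n}.$$
The proof of (a) and (b) applies to $R'$, and (3) concludes.

For (d), follow the sum of the arguments of the eigenvalues of $\zeta_i-A_i(E)$. Its increment is the imaginary part of
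$$\log(1+q)+\operatorname{tr}\log(I-\beta R_i/n)=\log(1+m_i)-f(m_i)+\beta(q-\mathbb E_iq)+O_\prec(w_i^2).$$
We have $\sum w_i^2\le C\log n$ and $\log(1+m)-f(m)=m^2/2+O(|m|^3)$. The total increment is thus $\frac n2\operatorname{Im}(m_*^2)+O_\prec(k\epsilon\omega)$. By (7), the initial value is $\pi kE^{-1/a}-n\operatorname{Im}(m_*^2)+O(k\epsilon\omega)$. Moving $\zeta_N$ to $z$ costs $O_\prec(1)$. Finally, $\frac n2\operatorname{Im}(m_*^2)=\frac{\pi k}a\operatorname{Re}m_*$. ∎

**Lemma 10** *Let $E$ be the $k$-th eigenvalue of $\Sigma^{(N)}$. Let $(d_\ell,e_\ell)$ be the $(k+\ell)$-th eigenelement of $D=A_N(E)/s$, so that $d_0=0$. For deterministic $u$, put $x=\Sigma^{-1/2}u$, $x_\ell=\langle x,e_\ell\rangle$ and $\sigma=\sigma_k(u)$.*

*(i) $\operatorname{tr}(I+|D|)^{-1}\prec1$.*

*(ii) For $|E'-E|\le\epsilon\omega$ and $|z|\le\epsilon\omega$, the quantity $\Phi$ at $(E',z)$ equals $\pi s^{-1}\sigma^2(1+O_\prec(\omega))$.*

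*(iii) For $-M-1\le\ell<\ell'\le M+1$ and $L=\ell'-\ell$,*
$$d_\ell-d_{\ell'}=L+O_\prec(L^{3/4}),\qquad\sum_{\ell<i\le\ell'}x_i^2=\sigma^2\big(L+O_\prec(L^{3/4})\big).$$

*(iv) If $\|u\|=1$ and $\sigma\ge n^{-A}$, then $\langle\hat\varphi_k,u\rangle\prec\sigma$.*

**Proof.** The number of eigenvalues of $A_N(E)$ in $[-t,t]$ is $O_\prec(k\min(t,t^{1/a}))$ for all $t\ge1/k$. For $t\le\omega$ this follows from Lemma 9(a). For $t\ge\omega$ it follows from (5) and the min-max principle. A dyadic sum gives (i).

Take $h=\epsilon\omega$ in Lemma 9(d). Since $\alpha_k=0$, the same count shows that the left side is $\pi k+O_\prec(kh)$. Hence
$$E=1-\operatorname{Re}m_*+O_\prec(\epsilon\omega).$$
The $j$-th entry of $A_0(E')-z-m_*$ is therefore $E'(1-1/\lambda_j)-\iota\pi\epsilon/a+O_\prec(\epsilon\omega)$. Substituting in $\Phi$ and comparing with (2) gives (ii).

Let $\nu$ be either $\sum\delta_{d_\ell}$ or $\sigma^{-2}\sum x_\ell^2\delta_{d_\ell}$. By Lemma 9 and (ii),
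$$\int\frac{h\,\nu(dy)}{(y-t)^2+h^2}=\pi+O_\prec(h^{-1/2}),\qquad|t|\le2M,\quad1\le h\le4M.$$
Heights below $n^\varepsilon$ are covered because $h$ times this integral increases with $h$. Let $\mathcal I\subset[-2M,2M]$ be an interval of length $L\ge1$. Integrate over $t\in\mathcal I$ with $h=\sqrt L$, and divide by $\pi$. The result differs from $\nu(\mathcal I)$ by at most
$$C\int\min\Big(1,\frac h{\operatorname{dist}(y,\partial\mathcal I)},\frac{hL}{\operatorname{dist}(y,\partial\mathcal I)^2}\Big)\nu(dy)\prec h,$$
by the same estimate at dyadic heights between $h$ and $L$. So $\nu(\mathcal I)=L+O_\prec(L^{3/4})$, which gives (iii).

For (iv), take $N=n$ and $h=n^\varepsilon/k$. Let $\varphi$ be the first $p$ coordinates of the untruncated eigenvector. Then $(\Sigma^{(n)}-E)\varphi$ and $\hat\varphi_k-\varphi$ are $O_\prec(n^{-C'})$, and $\|\Sigma^{1/2}\varphi\|\le C$ by (5). With $R=(A_n(E)-\iota h)^{-1}$,
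$$\langle\varphi,u\rangle=\big((\Sigma^{(n)}-E)\varphi\big)^T\Sigma^{-1/2}R\,\Sigma^{-1/2}u-\iota h\,(\Sigma^{1/2}\varphi)^TRx .$$
The first term is negligible, because $\|\Sigma^{-1/2}R\Sigma^{-1/2}\|_\infty\le C/h$ by (6). The second has squared modulus at most $Ch\operatorname{Im}x^TRx\prec n^\varepsilon\sigma^2$. ∎

### 4.2 Reduction to a Gaussian block

Let $D$ be a deterministic symmetric $p\times p$ matrix with eigenelements $(d_\ell,e_\ell)$, $1-k\le\ell\le p-k$, in decreasing order. Entries are taken in this basis. Let $P$ be the projector on $|\ell|\le M$, and put $Q=I-P$ and $J=(I+|D|)^{-1/2}$. Weighting by $J$ is the normalization of Mas and Ruymgaart (2015) and Wahl (2019). Put
$$V=\sqrt{T/r}\,\sum_{i\le r}(\xi_i\xi_i^T-I),\qquad\frac1{2K}\le T\le2K,\quad M^{20}\le r\le n.$$
Let $\Gamma$ be deterministic and positive definite, and suppose that
$$d_\ell=-\ell+O_\prec(1+|\ell|^{3/4})\ \ (|\ell|\le M+1),\qquad\operatorname{tr}J^2\prec1,\qquad\|J(\Gamma-I)J\|_\infty\le1/M.\tag{10}$$
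Denote by $\theta_\ell$, in decreasing order, the values at which $\mathcal L(\theta)=D+V-\theta\Gamma$ is singular.

By Yurinskii's coupling, with probability $1-O(1/K)$ the matrix $PVP$ is within $1/(3M)$ of a centered Gaussian matrix. The covariance of its entries $(\ell_1,\ell_2)$ and $(\ell_3,\ell_4)$ is
$$T\Big(\delta_{\ell_1\ell_3}\delta_{\ell_2\ell_4}+\delta_{\ell_1\ell_4}\delta_{\ell_2\ell_3}+\sum_j(\mathbb E\eta_j^4-3)\prod_{i=1}^4\langle e_{\ell_i},\varphi_j\rangle\Big).\tag{11}$$

**Lemma 11** *Let $H$ be a random matrix on the range of $P$ that satisfies the hypothesis of Minami's lemma with $\varrho^2\le CK$. Suppose that $\|P(D+V)P-H\|_\infty\le1/M$ with probability $1-O(1/K)$. Let $(\nu_b,v_b)_{|b|\le M}$ be its eigenelements in decreasing order.*

*Fix $b$. With probability $1-O(1/K)$, we have $|\nu_b|\le K^2$ and $|\theta_b|\le2K^2$, the value $\theta_b$ is at distance at least $K^{-15}$ from the other $\theta_\ell$, and $\mathcal L(\theta_b)$ has a null vector $y$ with*
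$$\|y-v_b\|\le K^{-20},\qquad\|J^{-1}y\|+\|J^{-1}v_b\|\le K^3 .$$

**Proof.** *The Schur complement.* The entries of $V$ are $O_\prec(\sqrt T)$. Using the Hilbert–Schmidt norm, and then (4) with $\|JQ\|_\infty^2\le2/M$, we get
$$\|JVJ\|_\infty\prec\sqrt T,\qquad\|JQVQJ\|_\infty\prec\sqrt{T/M}.\tag{12}$$
Let $F$ be the inverse of $QDQ$ on the range of $Q$, extended by zero. Then $|\operatorname{tr}F|\prec1$ and $\|F\|_2\prec M^{-1/2}$. For $|\ell|,|\ell'|\le M$,
$$(VFV)_{\ell\ell'}=\frac Tr\sum_{i,i'}\langle\xi_i,e_\ell\rangle\langle\xi_{i'},e_{\ell'}\rangle\,\xi_i^TF\xi_{i'} .$$
Put $\theta_*=T\operatorname{tr}F$. By (3), the terms $i=i'$ contribute $\theta_*\delta_{\ell\ell'}+O_\prec(TM^{-1/2})$. The other terms are centered in each of $\xi_i$ and $\xi_{i'}$, since $FP=0$. Two applications of Burkholder's inequality bound their contribution by $O_\prec(T\|F\|_2)$.

Let $|\theta|\le2K^2$. By (10) and (12),
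$$JQ\mathcal L(\theta)QJ=JQDQJ+O_\prec(\sqrt{K/M}).$$
On the range of $Q$, the eigenvalues of $JQDQJ$ have modulus in $[1/2,1]$. So $Q\mathcal LQ$ is invertible there and has the inertia of $QDQ$. Its Schur complement is
$$H-(\theta+\theta_*)+\mathcal E(\theta),\qquad\|J\mathcal E(\theta)J\|_\infty\le K^{-48},\tag{13}$$
because every weighted error is $O_\prec(K^{3/2}M^{-1/2})$.

*Weighted bounds for $H$.* Put $z_0=\iota K^2$ and $G(z)=(H-z)^{-1}$. By (4), on the range of $P$,
$$\big\||D-z_0|^{-1/2}(H-D)|D-z_0|^{-1/2}\big\|_\infty\le K^{-1/3}.$$
Hence $H<K^2$ on the coordinates $\ell\ge b$, and $H>-K^2$ on the coordinates $\ell\le b$. The min-max principle gives $|\nu_b|\le K^2$.

The same bound gives $\|J^{-1}G(z_0)J^{-1}\|_\infty\le C$. A unit eigenvector with eigenvalue $|\nu|\le3K^2$ satisfies $v=(\nu-z_0)G(z_0)v$, so $\|J^{-1}v\|\le CK^2$. From
$$G(z)=G(z_0)+(z-z_0)G(z_0)^2+(z-z_0)^2G(z_0)G(z)G(z_0)$$
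we obtain, for $|z|\le3K^2$,
$$\|J^{-1}G(z)J^{-1}\|_\infty\le\frac{CK^4}{\min(1,\operatorname{dist}(z,\operatorname{spec}H))}.\tag{14}$$
The same identity shows that (14) remains true when the term of $v_b$ is removed from $G$ and $\nu_b$ is removed from the spectrum.

*Spacings.* Let $g=K^{-14}$. Suppose that an interval $[t-g,t+g]\subset[-3K^2,3K^2]$ contains two eigenvalues of $H$. Every unit vector in the span of their eigenvectors has $\|J^{-1}v\|\le CK^2$, so at least half of its mass lies on $|\ell|\le K^5$. The compression of $\operatorname{Im}G(t+\iota g)$ to these coordinates then has two eigenvalues at least $1/(4g)$. Its $2\times2$ principal minors therefore add up to at least $1/(16g^2)$.

By Minami's lemma this has probability at most $Cg^2K^{11}$. Take a union over $CK^2/g$ overlapping intervals. With probability $1-O(1/K)$, each eigenvalue of $H$ in $[-2K^2,2K^2]$ is $g$-isolated.

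*Conclusion.* If $\theta+\theta_*=\nu_b\pm K^{-30}$, then (13) and (14) show that $H-(\theta+\theta_*)+t\mathcal E(\theta)$ is invertible for $0\le t\le1$. Its inertia is thus constant in $t$. The number of $\theta_\ell$ exceeding $\theta$ is the number of positive eigenvalues of $\mathcal L(\theta)$, and inertia is additive over a Schur complement. Hence
$$|\theta_b+\theta_*-\nu_b|\le K^{-30}.$$
The same holds for $b\pm1$, so $\theta_b$ is isolated as claimed.

Let $y$ be a null vector of $\mathcal L(\theta_b)$ and write $Py=\alpha v_b+w$ with $w\perp v_b$. The Schur complement annihilates $Py\neq0$. By (13) and the reduced form of (14),
$$\|J^{-1}w\|\le CK^{-30}\big(|\alpha|K^2+\|J^{-1}w\|\big).$$
We may therefore take $\alpha=1$, and then $\|J^{-1}w\|\le CK^{-28}$. Finally $Qy=-(Q\mathcal LQ)^{-1}Q\mathcal LPy$. So $\|J^{-1}Qy\|\prec K^{5/2}$ by (12), and $\|Qy\|\prec K^{5/2}M^{-1/2}$. ∎

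**Proof of Theorem 2.** Take $D=A_0(1)/s$, $\Gamma=\Sigma^{-1}=I-sD$, $r=n$ and $T=k^2/(a^2n)$. Then $s\mathcal L(\theta)=A_n(1+s\theta)$ and $e_\ell=\varphi_{k+\ell}$. We have $d_\ell=-\ell+O(M^2/k)$ for $|\ell|\le M+1$, and $\operatorname{tr}J^2\le C\log k$. So (10) holds. Moreover (11) is the covariance of $\sqrt TW$.

Lemma 11 thus applies with $H=H_{\tau,M}$ and $b=0$. The vector $\hat\varphi_k$ is proportional to $\Gamma^{1/2}y$, and $\|\Gamma^{1/2}y-y\|^2\le s\|J^{-1}y\|^2\le sK^6$. Hence the law of its coordinates is within Prokhorov distance $C/K$ of that of $\psi_{\tau,M}$, for every $M\in[K^{100},4K^{100}]$.

Now fix $\tau$ and a large $M$. Choose the largest $n$ with $n^{100\delta}\le M$, and $k=\lceil a\sqrt{\tau n}\rceil$. For $M\le M'\le2M$, both $\psi_{\tau,M}$ and $\psi_{\tau,M'}$ approximate the same vector $\hat\varphi_k$. Their laws are therefore within $CM^{-1/100}$ of each other, provided $\tau\in[n^{-\delta},n^\delta]$.

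Summing over dyadic values of $M$ shows that these laws form a Cauchy sequence, and that they lie within $CM^{-1/100}$ of their limit. Both assertions follow. ∎

### 4.3 Proof of Theorem 3

Consider $H=PDP+\sqrt TW$, where $K\le T\le2K$ and $W$ has diagonal variance $2$. The law of $W$ is then invariant under orthogonal conjugation. Split $\{-M,\dots,M\}$ into intervals $\mathcal B$ of length between $K^{1/4}$ and $3K^{1/4}$. Suppose that $d_\ell$ varies by $O(K^{1/4})$ on each of them.

**Lemma 12** *Let $v,v'$ be unit eigenvectors of $H$ of prescribed ranks, possibly equal. Let $|c_\ell|\le1$ be deterministic numbers with sum zero on each block. Then*
$$\mathbb E\Big(\sum_\ell c_\ell\,v(\ell)v'(\ell)\Big)^2+\mathbb E\sum_\ell v(\ell)^4\le K^{-1/9}$$
*for large $n$.*

**Proof.** Let $\mathbb P_{\mathcal B}$ be the law of $H$ when the $d_\ell$, $\ell\in\mathcal B$, are replaced by their mean. This shifts the Gaussian diagonal. The density $L_{\mathcal B}$ of $\mathbb P_{\mathcal B}$ with respect to the true law is thus log-normal, with log-variance $O(K^{3/4}/T)=O(K^{-1/4})$. There are $O(M)$ blocks, so
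$$\mathbb E\max_{\mathcal B}|L_{\mathcal B}-1|\le CK^{-1/8}\sqrt{\log K}.$$

Let $\Xi$ be the sum in the statement and $\Xi_{\mathcal B}$ its part over $\mathcal B$. Put $\mu_{\mathcal B}=\sum_{\ell\in\mathcal B}(v(\ell)^2+v'(\ell)^2)$. The law $\mathbb P_{\mathcal B}$ is invariant under rotations of the coordinates in $\mathcal B$. These rotations fix $\Xi-\Xi_{\mathcal B}$ and $\mu_{\mathcal B}$.

Average over a uniform rotation. The mean of $\Xi_{\mathcal B}$ is zero, because $c$ sums to zero on $\mathcal B$. The means of $\Xi_{\mathcal B}^2$ and of $\sum_{\mathcal B}v(\ell)^4$ are $O(\mu_{\mathcal B}^2/|\mathcal B|)$. So, for a suitable $C$,
$$Z_{\mathcal B}=\Xi_{\mathcal B}\,\Xi+\sum_{\ell\in\mathcal B}v(\ell)^4-CK^{-1/4}\mu_{\mathcal B}$$
satisfies $\mathbb E(L_{\mathcal B}Z_{\mathcal B})\le0$. Since $|Z_{\mathcal B}|\le C\mu_{\mathcal B}$ and $\sum\mu_{\mathcal B}=2$,
$$\mathbb E\sum_{\mathcal B}Z_{\mathcal B}\le\mathbb E\sum_{\mathcal B}(1-L_{\mathcal B})Z_{\mathcal B}\le C\,\mathbb E\max_{\mathcal B}|L_{\mathcal B}-1| .\qquad∎$$

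**Proof of Theorem 3.** *Splitting the sample.* Let $r=\lceil K(ns)^2\rceil$, $T=r/(ns)^2$ and $N=n-r$. Then $r\ge n^{2\varsigma}$ and $r/n\le2K/\tau\le\omega$.

Condition on the first $N$ observations. Outside an event of probability smaller than any power of $n$, Lemmas 9 and 10(i–iii) hold with factors $n^{o(1)}$. Take $E$ and $D$ from Lemma 10, put $\Gamma=E\Sigma^{-1}$, and build $V$ from the last $r$ observations. Then
$$s\mathcal L(\theta)=A_n(E'),\qquad E'=E(1+s\theta).$$
Since $\Gamma-I=(S_N-I)-sD$, (5) and (6) give $\|J(\Gamma-I)J\|_\infty\prec\sqrt\epsilon+s$. Together with Lemma 10, this proves (10).

Lemma 10(iii) with $x=\varphi_j$ gives $\langle e_\ell,\varphi_j\rangle^2\prec1/\tau$ for $|\ell|\le M$ and all $j$. The fourth-moment term in (11) is thus $O_\prec(1/\tau)$. Two centered Gaussian vectors in $\mathbb R^d$ with covariances $C_1,C_2$ can be coupled with mean square distance at most $d\|C_1-C_2\|_\infty$. Here this is $O_\prec(TM^4/\tau)$. So Lemma 11 applies to the matrix $H$ of Lemma 12.

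*Passing to a direction.* Fix $b$ and $u$. Write $v=v_b$ and $\theta=\theta_b$, and let $x,\sigma$ be as in Lemma 10. On the event of Lemma 11,
$$\langle\hat\varphi_{k+b},u\rangle=\frac{\langle y,x\rangle}{\|\Sigma^{-1/2}y\|},\qquad\|\Sigma^{-1/2}y\|^2=E^{-1}\langle y,\Gamma y\rangle=1+O(K^{-19}).$$
We claim that, on this event,
$$\langle y-v,x\rangle\prec\sigma/K.\tag{15}$$
Put $z=\iota sK^{10}$ and
$$g=s(A_N(E')-z)^{-1}x=(D-\theta\Gamma-\iota K^{10})^{-1}x .$$
By Lemma 9(b,c) and Lemma 10(ii), uniformly in $|\theta|\le2K^2$,
$$\|g\|+\|S_N^{1/2}g\|\prec\sigma K^{-5}.$$
For each fixed $\theta$, the vector $g$ is independent of $V$. A net in $\theta$ therefore gives $\|JVg\|+\|JPVPg\|\prec\sqrt T\,\sigma K^{-5}$ uniformly. Since $(D-\theta\Gamma)y=-Vy$,
$$\langle y-v,x\rangle=-y^TVg-v^TDg+\theta\,v^T\Gamma g-\iota K^{10}(y-v)^Tg .$$
We bound the four terms.

- The first is at most $\|J^{-1}y\|\,\|JVg\|\prec\sigma K^{-3/2}$.
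- The second obeys the same bound, because $Dv=\nu_bv-PVv+O(1/M)$.
- For the third, use $E'\Sigma^{-1}g=S_Ng-zg-sx$. We have $\|S_N^{1/2}v\|\le C$ by (5) and (6), and $\|Px\|\prec\sigma\sqrt M$. This term is thus $O_\prec(\sigma K^{-3})$.
- The fourth is $O_\prec(\sigma K^{-15})$.

This proves (15).

*Gaussian moments.* Normalize the $u_i$ so that $\sigma_k(u_i)=1$, and let $x^i=\Sigma^{-1/2}u_i$. By Lemma 10(iii), $|x^i_\ell|\prec1$ for $|\ell|\le M$. By polarization, the average of $x_\ell^ix_\ell^{i'}$ over each block is $C_{ii'}+O_\prec(K^{-1/16})$, where
$$C_{ii'}=\sum_j\sigma_{kj}^2\langle u_i,\varphi_j\rangle\langle u_{i'},\varphi_j\rangle .$$
Split $x_\ell^ix_\ell^{i'}$ into its block average and a remainder. Orthonormality of the $v_b$ handles the first part, and Lemma 12 handles the second. With probability $1-O(K^{-c})$,
$$\sum_\ell x^i_\ell x^{i'}_\ell\,v_{b_i}(\ell)v_{b_{i'}}(\ell)=C_{ii'}\mathbf 1_{b_i=b_{i'}}+O(K^{-c}),\qquad\max_\ell|x^i_\ell v_{b_i}(\ell)|\le K^{-c}.\tag{16}$$

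Conjugation by a diagonal matrix of signs preserves the law of $H$. So $(\langle v_{b_i},x^i\rangle)_i$ has the law of $(\sum_\ell\varepsilon_\ell x_\ell^iv_{b_i}(\ell))_i$, where the $\varepsilon_\ell$ are independent signs, independent of $H$. Under (16), the conditional joint moments of these sums are those given by Wick's formula for $(\langle g_{b_i},u_i\rangle)_i$, up to $O(K^{-c})$.

It remains to discard the exceptional events, whose probability is $O(K^{-c})$. The Rademacher sums are $n^{o(1)}$ in every moment. So are the variables $\langle\hat\varphi_{k+b_i},u_i\rangle$, by Lemma 10(iv) at rank $k+b_i$, the relation $\sigma_{k+b_i}\asymp\sigma_k$, and the deterministic bound $n^A$. By the Cauchy–Schwarz inequality the exceptional events contribute $O(n^{-c})$. ∎

### 4.4 Derivation of the remaining results

We use the following transfer twice. Let $\tau\to0$ or $\tau\to\infty$, and let $q\ge2$. Put $\bar\tau=\max(\tau,1/\tau)$, $n'=\lceil\bar\tau^{q/\delta}\rceil$ and $k'=\lceil a\sqrt{\tau n'}\rceil$. By Theorem 2:

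**(T)** *The joint moments of the coordinates of $\psi_\tau$ are within $O(\bar\tau^{-q})$ of those of the eigenvector of rank $k'$ in a sample of size $n'$.*

For this auxiliary sample, $\tau$ is of the order of a fixed nonzero power of $n'$.

**Proof of Corollary 5.** Consider the variables $\sqrt\tau\langle\hat\varphi_k,\varphi_{k+\ell}\rangle$, $|\ell|\le C\tau$. We claim that their joint moments of any fixed order are, uniformly and up to $o(1)$, those of independent centered Gaussians with variances $\tau^2/(\ell^2+\pi^2\tau^2)$.

Along subsequences, either $\tau$ exceeds a fixed power of $n$ or $\tau=n^{o(1)}$. In the first case the claim is Theorem 3. By (T) it then holds for $\psi_\tau$ as $\tau\to\infty$. Theorem 2 carries it to the second case.

Taking $\ell=0$ gives the $\chi^2_1$ limit. The sum of $\langle\hat\varphi_k,\varphi_{k+\ell}\rangle^2$ over $\pi\tau t_1<\ell\le\pi\tau t_2$ has mean tending to $(\arctan t_2-\arctan t_1)/\pi$ and variance tending to zero. The total mass is one, so we may let $t_1\to-\infty$. ∎

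**Proof of Theorem 6.** Suppose first that $\tau\le n^{-c}$. This is the perturbative range, and we recall the argument. Take $D,V,\Gamma$ as in the proof of Theorem 2, but let $P$ project on $e_0$ alone. We still have $\|JVJ\|_\infty\prec\sqrt\tau$ and $\Gamma\le CJ^{-2}$, and $|d_\ell|\ge c$ for $\ell\ne0$.

For small $|\theta|$, $Q\mathcal LQ$ has the inertia of $QDQ$, and the Schur complement is $-\theta+O_\prec(\sqrt\tau)$. So $\theta_0\prec\sqrt\tau$. The null vector is $e_0-FVe_0+w$, with $\|J^{-1}w\|\prec\tau$. Consequently
$$\mathbb E\|\hat\pi_k-\pi_k\|_\infty^2=\mathbb E\|\Gamma^{1/2}FVe_0\|^2+o(\tau)=\frac1n\sum_{j\ne k}\frac{\lambda_j}{(\lambda_j-1)^2}+o(\tau)\sim\frac{\pi^2\tau}3 .$$

If $\tau\ge n^c$, Corollary 5 shows that the risk is $1-(1+o(1))/(\pi^2\tau)$. By (T), $\rho$ has the same two asymptotics. This proves the theorem in both ranges. If $\log\tau=o(\log n)$, it follows from Theorem 2. A subsequence argument covers all cases.

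Finally, $\mathbb E\psi_{\tau,M}(0)^2$ is continuous in $\tau$, since the spectrum of $H_{\tau,M}$ is almost surely simple. It converges locally uniformly as $M\to\infty$, so $\rho$ is continuous. ∎

**Proof of Proposition 7.** We have
$$\|\hat{\mathbf P}_k-\mathbf P_k\|_2^2=2\sum_{i\le k<j}\langle\hat\varphi_i,\varphi_j\rangle^2 .$$
The indices $j>p$ are negligible, since $\hat\lambda_k\sum_{i\le k}\langle\hat\varphi_i,\varphi_j\rangle^2\le\langle\varphi_j,\Sigma_n\varphi_j\rangle$.

Let $k_0=n^{1/2+\varsigma/2}$. For $i<k_0$, (5) gives $\hat\lambda_i\ge2$ and
$$\|(\hat\lambda_i-\Sigma)(I-\mathbf P_k)\hat\varphi_i\|=\|(I-\mathbf P_k)(\Sigma_n-\Sigma)\hat\varphi_i\|\prec(\epsilon\hat\lambda_i)^{1/2}.$$
These indices therefore contribute $O_\prec(k_0\epsilon)$, which is $o(\tau)$ in expectation.

For the other pairs, Theorem 3 gives $\mathbb E\langle\hat\varphi_i,\varphi_j\rangle^2\sim\sigma_{ij}^2$ uniformly. Put $d=j-i$.

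- The pairs with $d\le k/\log n$ contribute
$$(1+o(1))\sum_{d\le k/\log n}\frac{\tau d}{d^2+\pi^2\tau^2}\sim\tau\log\frac nk .$$
- For $k/\log n<d\le k/2$ we have $\sigma_{ij}^2\le C\tau/d^2$, with total $O(\tau\log\log n)$.
- For $d>k/2$ we have $\sigma_{ij}^2\le Cn^{-1}(i/j)^a$, with total $O(\tau)$.

The first group dominates, which proves the proposition. ∎
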